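# Constrained Markov Decision Processes on Compact Spaces: A Short Proof for the One-Ergodic Doeblin Case

Claude

*Autonomous unpublished manuscript*

## 1. Preface

Average reward Markov decision processes with several constraints are usually treated by Lagrange multipliers ([2],[15]) or by linear programming over occupation measures ([5],[20]). Kurano and Huang [14] use both methods for a compact, weakly continuous model with $k$ sample path constraints. They assume that every randomized stationary policy induces a one-ergodic Doeblin chain. They show that the problem is equivalent to a linear program and has an optimal pair. Under a further interior point condition, they find $\epsilon$-optimal policies which mix finitely many actions at each state.

This report gives a short proof of both theorems, the second in a stronger form. Under the same compactness, continuity and ergodicity assumptions, a feasible problem has an *exactly* optimal policy which mixes *at most $k+1$* actions at each state. No interior point is needed.

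For the first theorem, Fatou's lemma replaces the separating family, the choice of a sample path and the $\epsilon$-approximation of [14]. For the second, we solve the Poisson equation of one policy, separate a point from a convex set in $\mathbb R^{k+1}$, and make one measurable selection. This replaces the unconstrained existence theorem and the successive Lagrange multipliers of [14]. Besides textbook measure theory, probability and convexity, we quote only Doeblin's ergodic theorem and a classical selection theorem. Both are stated below.

Optimal mixtures of $k+1$ deterministic policies are known in other models. The closest result is that of Guo and Zhang [10] for the average criterion in continuous time; for discounted and total rewards see [7],[8],[9],[16]. These works rest on a study of extreme points or faces of sets of occupation measures or performance vectors, which is not needed here.

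Our contribution is the combination of the following known devices. Limits of expected occupation measures are standard (see [12]). The use of the Poisson equation comes from policy improvement [13], and the removal of randomization by selection from [3]. Lexicographic separation goes back to [11]. Lexicographic orders are applied to integrals in [18], and to mixtures of history-dependent pure strategies in [17]. The last two steps in the proof of Theorem 4.1 follow [9, Theorem 9.2] and [8, Lemma 5].

## 2. Formulation

The state space $S$ and the action space $A$ are Borel subsets of Polish spaces. We write $P(X)$ for the probability measures on $X$, with the weak topology, and $C(X)$ for the bounded continuous functions.

Each state $x$ has a non-empty set $A(x)\subset A$ of admissible actions, and $K:=\{(x,a):x\in S,\ a\in A(x)\}$. The law of motion is a stochastic kernel $Q(\cdot|x,a)$ on $S$. The reward is $r$ and the costs are $c_1,\dots,c_k$ $(k\ge1)$. Put
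$$h:=(r,c_1,\dots,c_k),\qquad Qg(x,a):=\int g(y)\,Q(dy|x,a).$$
The standing conditions are:

(i). $K$, and hence $S$, is compact;

(ii). $h:K\to\mathbb R^{k+1}$ is continuous;

(iii). $Qg\in C(K)$ for every $g\in C(S)$.

Condition (i) is how the compactness hypothesis of [14] has to be read; see Remark 3.1.

Let $X_t,\Delta_t$ be the state and action at time $t$, and let $H_t=(X_0,\Delta_0,\dots,\Delta_{t-1},X_t)$. A policy $\pi$ draws $\Delta_t\in A(X_t)$ from a stochastic kernel $\pi_t(\cdot|H_t)$. With an initial distribution $\nu\in P(S)$ it determines a law $P^\nu_\pi$ of the process, with expectation $E^\nu_\pi$.

Let $T(A|S)$ consist of the stochastic kernels $\Phi$ with $\Phi(A(x)|x)=1$ for all $x$. Using $\Phi$ at every step gives the randomized stationary policy $\Phi^\infty$. Let $B(S\to A)$ consist of the Borel maps $f$ with $f(x)\in A(x)$ for all $x$. This set is non-empty by (i) ([1, Proposition 7.33]). We identify $f$ with the kernel $\delta_{f(x)}$.

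With essential bounds taken under $P^\nu_\pi$, define
$$R(\nu,\pi):=\operatorname{ess\,inf}\ \liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}r(X_t,\Delta_t),$$
$$C_i(\nu,\pi):=\operatorname{ess\,sup}\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}c_i(X_t,\Delta_t).$$
Given $\alpha\in\mathbb R^k$, let $U_\alpha:=\{(\nu,\pi):C_i(\nu,\pi)\le\alpha_i,\ i=1,\dots,k\}$.

**Problem (A):** Maximize $R(\nu,\pi)$ subject to $(\nu,\pi)\in U_\alpha$.

A maximizer is called an *optimal pair*. Its existence is the subject of Section 3, and its form that of Section 4.

## 3. Existence of an optimal pair and the related linear program

For $\mu\in P(K)$ write $(u,\mu):=\int u\,d\mu$, where $u$ may be vector-valued. Functions on $S$ are also regarded as functions on $K$. Let $M$ be the set of $\mu\in P(K)$ such that
$$(Qg-g,\mu)=0\quad\text{for all } g\in C(S).\tag{3.1}$$
Condition (3.1) says that the $S$-marginal of $\mu$ equals $\int Q(\cdot|x,a)\,d\mu$. It therefore extends to all bounded Borel $g$, and it may equally be tested on a separating family, as in [14]. The set $M$ is convex, and by (i) and (iii) it is compact.

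**Lemma 3.1.** *For each $(\nu,\pi)\in U_\alpha$ there is $\mu\in M$ with $(r,\mu)\ge R(\nu,\pi)$ and $(c_i,\mu)\le\alpha_i$ for all $i$.*

**Proof.** Let $\mu_T:=\frac1T\sum_{t<T}P^\nu_\pi((X_t,\Delta_t)\in\cdot\,)$. Since $P(K)$ is compact, a subsequence converges to some $\mu$. For $g\in C(S)$,
$$(Qg-g,\mu_T)=\frac1T E^\nu_\pi[g(X_T)-g(X_0)]\to0,$$
so $\mu\in M$. As $h$ is bounded and continuous, Fatou's lemma gives
$$(r,\mu)\ge\liminf_T\,(r,\mu_T)\ge R(\nu,\pi),\qquad (c_i,\mu)\le\limsup_T\,(c_i,\mu_T)\le C_i(\nu,\pi)\le\alpha_i.\qquad\square$$

The lemma leads to the following linear program.

**LP\*:** Maximize $(r,\mu)$ subject to $\mu\in M$ and $(c_i,\mu)\le\alpha_i$ $(i=1,\dots,k)$.

To pass back from LP\* to Problem (A), we impose the ergodicity hypothesis of [14] for the rest of the report.

**Assumption 1.** For each $\Phi\in T(A|S)$, the kernel $Q_\Phi(\cdot|x):=\int Q(\cdot|x,a)\Phi(da|x)$ satisfies Doeblin's condition and has only one ergodic set.

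Doeblin's condition asks for a finite measure $\varphi$, an integer $m\ge1$ and $\delta>0$ such that $Q_\Phi^m(D|x)\le1-\delta$ for all $x$ whenever $\varphi(D)\le\delta$. These data may depend on $\Phi$. Periodicity and transient states are allowed.

**Doeblin's ergodic theorem** ([6, Chapter V, §5]; see also [21]). *A kernel $Q_\Phi$ as in Assumption 1 has a unique invariant probability measure $\nu_\Phi$, and*
$$\sup_{x\in S,\ D\text{ Borel}}\Big|\frac1n\sum_{t=0}^{n-1}Q_\Phi^t(D|x)-\nu_\Phi(D)\Big|\to0\qquad(n\to\infty).\tag{3.2}$$

Put $\mu_\Phi:=\nu_\Phi\times\Phi$, that is, $\mu_\Phi(d(x,a))=\nu_\Phi(dx)\Phi(da|x)$. Then $\mu_\Phi\in M$. Conversely, any $\mu\in M$ can be decomposed as $\mu=\nu_s\times\Phi$ with $\nu_s\in P(S)$ and $\Phi\in T(A|S)$. By (3.1), $\nu_s$ is $Q_\Phi$-invariant, so $\mu=\mu_\Phi$.

The next lemma is used for both theorems.

**Lemma 3.2.** *Let $\Phi\in T(A|S)$ and $\rho:=(h,\mu_\Phi)$. There is a bounded Borel $w:S\to\mathbb R^{k+1}$ such that $\hat h:=h-\rho+Qw-w$ satisfies*
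$$\int\hat h(x,a)\,\Phi(da|x)=0\quad\text{for every }x\in S.\tag{3.3}$$

**Proof.** The kernel $Q_\Phi$ acts on the Banach space $B_0$ of bounded Borel functions on $S$ with $\nu_\Phi$-mean zero, under the supremum norm. By (3.2), $L:=\frac1n\sum_{t<n}Q_\Phi^t$ has norm less than $1$ on $B_0$ for some $n$, so $I-L$ is invertible there. The polynomial $1-\frac1n\sum_{t<n}z^t$ is divisible by $1-z$, so $I-L=(I-Q_\Phi)\,q(Q_\Phi)$ for a polynomial $q$. Hence $I-Q_\Phi$ maps $B_0$ onto $B_0$. We can therefore solve, coordinate by coordinate, the Poisson equation
$$w(x)-Q_\Phi w(x)=\int h(x,a)\Phi(da|x)-\rho,$$
which is (3.3). $\square$

**Theorem 3.1.** *Under Assumption 1, for each $(\nu,\pi)\in U_\alpha$ there is a feasible solution $\mu$ of LP\* whose decomposition $\mu=\nu_s\times\Phi$ satisfies*
$$(\nu_s,\Phi^\infty)\in U_\alpha,\qquad R(\nu_s,\Phi^\infty)=(r,\mu)\ge R(\nu,\pi).$$

**Proof.** Take any $\Phi\in T(A|S)$ and $\nu'\in P(S)$, and let $\rho,w$ be as in Lemma 3.2. The variables
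$$Y_t:=h(X_t,\Delta_t)-\rho+w(X_{t+1})-w(X_t)$$
are uniformly bounded, and $Y_t$ is a function of $H_{t+1}$. By (3.3), $E^{\nu'}_{\Phi^\infty}[Y_t|H_t]=0$. The strong law for bounded martingale differences gives $\frac1T\sum_{t<T}Y_t\to0$ almost surely. The terms in $w$ telescope, so $\frac1T\sum_{t<T}h(X_t,\Delta_t)\to\rho$ almost surely. Thus
$$R(\nu',\Phi^\infty)=(r,\mu_\Phi),\qquad C_i(\nu',\Phi^\infty)=(c_i,\mu_\Phi)\quad(i=1,\dots,k).\tag{3.4}$$
Apply (3.4) to the measure $\mu=\mu_\Phi$ of Lemma 3.1, with $\nu'=\nu_s$. $\square$

By (3.4), every feasible solution of LP\* yields pairs in $U_\alpha$ with the same reward. Together with Theorem 3.1 this gives the equivalence of the two problems.

**Corollary 3.1.** *Under Assumption 1, Problem (A) is feasible if and only if LP\* is, and their values agree. If $\nu_s\times\Phi$ is optimal for LP\*, then $(\nu,\Phi^\infty)$ is an optimal pair for every $\nu\in P(S)$.*

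The feasible set of LP\* is compact and its objective is continuous, so its maximum is attained.

**Corollary 3.2.** *Under Assumption 1, if $U_\alpha\ne\emptyset$, then LP\* has an optimal solution, and there is an optimal pair with a randomized stationary policy.*

**Remark 3.1.** Corollary 3.2, which is also Corollary 3.2 of [14], fails if only $S$, $A$ and the individual sets $A(x)$ are compact. Take $S=A=[0,1]$, $A(0)=[0,\frac12]$ and $A(x)=\{1\}$ for $x>0$. Let $Q(\cdot|x,a)=\frac12(\delta_0+\delta_a)$, $r(x,a)=(1-x)\max\{2a-1,0\}$, $c_i=0$ and $\alpha_i=1$. Assumption 1 holds because $Q(\{0\}|x,a)\ge\frac12$. With $\sigma=\Phi(\cdot|0)$, the reward of $\Phi^\infty$ is
$$\frac{\int_{(0,1/2]}(1-a)\,\sigma(da)}{4-2\sigma(\{0\})}.$$
Its supremum $\frac14$ is not attained.

## 4. State-wise mixed stationary policies

Following [14], call $\Phi$ an *$l$-state-wise mixed kernel* if
$$\Phi(\cdot|x)=\sum_{j=1}^l p_j(x)\,\delta_{f_j(x)}\quad(x\in S),\tag{4.1}$$
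where $f_j\in B(S\to A)$ and the $p_j$ are non-negative Borel functions with sum $1$. Let $F^l$ be the set of measures $\nu_s\times\Phi$ with $\nu_s\in P(S)$ and $\Phi$ of this form. These sets increase with $l$, and $F$ denotes their union.

**Theorem 4.1.** *Under Assumption 1, if $U_\alpha\neq\emptyset$, then LP\* has an optimal solution in $F^{k+1}$. It can be taken to be a convex combination of at most $k+1$ measures $\mu_f$ with $f\in B(S\to A)$.*

The proof uses two lemmas and the following result.

**Selection theorem** (Blackwell and Ryll-Nardzewski [4]). *Let $\Phi$ be a stochastic kernel from $S$ to $A$, and let $\Gamma\subset S\times A$ be a Borel set with $\Phi(\{a:(x,a)\in\Gamma\}|x)>0$ for every $x$. Then $\Gamma$ contains the graph of a Borel map $f:S\to A$.*

Given an orthonormal basis $e_1,\dots,e_d$ of $\mathbb R^d$, write $z\prec0$ if $z\ne0$ and the first non-zero coordinate $e_j\cdot z$ is negative. Otherwise write $z\succeq0$.

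**Lemma 4.1.**

(a) *If $V\subset\mathbb R^d$ is convex and $0\notin V$, the basis can be chosen so that $z\prec0$ for all $z\in V$.*

(b) *Let $Z$ be a bounded random vector. If $Z\prec0$ almost surely, then $EZ\prec0$. If $Z\succeq0$ almost surely, then $EZ\succeq0$.*

**Proof.** (a) Whether or not $V$ is closed, there is a unit vector $e_1$ with $e_1\cdot z\le0$ on $V$ ([19, Theorem 11.3]; any $e_1$ will do if $V$ is empty). Repeat this for the convex set $V\cap e_1^\perp$ in the space $e_1^\perp$, and continue until $d$ vectors have been chosen.

(b) The case $Z=0$ almost surely is trivial. Otherwise let $j$ be the first index for which $e_j\cdot Z$ is not almost surely zero. The earlier coordinates of $EZ$ vanish. Almost surely $e_j\cdot Z\le0$ in the first case and $e_j\cdot Z\ge0$ in the second. So $e_j\cdot EZ$ is negative in the first case and positive in the second. $\square$

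**Lemma 4.2.** *For each $\Phi\in T(A|S)$, the vector $(h,\mu_\Phi)$ is a finite convex combination of vectors $(h,\mu_f)$ with $f\in B(S\to A)$.*

**Proof.** Take $\rho$ and $\hat h$ from Lemma 3.2. By (3.1),
$$(\hat h,\mu_f)=(h,\mu_f)-\rho\quad\text{for every }f\in B(S\to A).$$
Suppose the assertion is false. Then $0$ is outside the convex hull of these vectors, and Lemma 4.1(a) gives a basis in which $(\hat h,\mu_f)\prec0$ for every $f$.

Consider the Borel set $\Gamma:=\{(x,a)\in K:\hat h(x,a)\succeq0\}$. For each $x$, its section has positive $\Phi(\cdot|x)$-measure, since otherwise Lemma 4.1(b) would give $\int\hat h(x,a)\Phi(da|x)\prec0$, contrary to (3.3). The selection theorem gives $f\in B(S\to A)$ with $\hat h(x,f(x))\succeq0$ for all $x$. Then $(\hat h,\mu_f)\succeq0$ by Lemma 4.1(b), a contradiction. $\square$

**Proof of Theorem 4.1.** Let $\mu_\Phi$ be an optimal solution of LP\* (Corollary 3.2), and put $\rho=(h,\mu_\Phi)$. By Lemma 4.2 and Carathéodory's theorem,
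$$\rho=\sum_{j=1}^l\lambda_j\,(h,\mu_{f_j}),\qquad\lambda_j>0,\quad\sum_{j=1}^l\lambda_j=1,$$
with affinely independent points $(h,\mu_{f_j})\in\mathbb R^{k+1}$. In particular $l\le k+2$.

If $l=k+2$, then $\rho$ is interior to the simplex spanned by these points. The simplex then contains $\rho+(\eta,0,\dots,0)$ for some $\eta>0$. The corresponding convex combination of the $\mu_{f_j}$ lies in $M$ and has the same costs as $\mu_\Phi$ and a larger reward, which is impossible. Hence $l\le k+1$.

The measure $\mu^*:=\sum_j\lambda_j\mu_{f_j}$ lies in $M$ and has $(h,\mu^*)=\rho$, so it is optimal. Put
$$\nu^*:=\sum_j\lambda_j\nu_{f_j},\qquad p_j:=\lambda_j\,\frac{d\nu_{f_j}}{d\nu^*}.$$
After a change on a $\nu^*$-null set, the $p_j$ are non-negative Borel functions with sum $1$ everywhere. Let $\Phi^*$ be the kernel (4.1) which they define. Then $\nu^*\times\Phi^*=\sum_j\lambda_j\,\nu_{f_j}\times f_j=\mu^*$, so $\mu^*\in F^{k+1}$. $\square$

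Corollary 3.1 carries the theorem over to Problem (A).

**Corollary 4.1.** *Under Assumption 1, if $U_\alpha\ne\emptyset$, there is a $(k+1)$-state-wise mixed kernel $\Phi$ such that $(\nu,\Phi^\infty)$ is an optimal pair for every $\nu\in P(S)$.*

The interior point condition of [14] implies $U_\alpha\ne\emptyset$, and $F^{k+1}\subset F^{2k}\subset F$. So these results contain Theorem 4.1 and Corollaries 4.1 and 4.2 of [14], which give $\epsilon$-optimality in $F$ and, for finite $S$, optimality in $F^{2k}$.

**Remark 4.1.** The number $k+1$ cannot be lowered. Take one state and the actions $0,1,\dots,k$, with $r(a)=1_{\{a\ne0\}}$, $c_i(a)=1_{\{a=i\}}$ and $\alpha_i=1/(k+1)$. The only optimal solution of LP\* is uniform on all $k+1$ actions.
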